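# Balancing on a Saddle: Value-Function Bilevel Methods Stabilize the Points They Are Meant to Exclude

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-function methods for bilevel optimization (BO), such as BOME, are recommended for non-convex inner problems because their constraint excludes inner saddle points and maxima. We ask whether their iterates avoid these points, and show that they do not. The stop-gradient update turns the outer variable into a feedback controller that can hold the inner variable on a saddle. We find one symmetric matrix whose signs decide when this happens. Every saddle whose unstable directions the outer variable can influence is stabilized by a long enough inner loop. Near a regular fold, some saddles are stabilized for every inner-loop length and step-size ratio. Under a feedback condition, BOME is a descent method for the gradient-norm penalty and converges at rate $O(1/K)$ without convexity. On a double well, with its published hyperparameters, it converges to the inner local maximum from every initialization. We also show that the assumption behind its existing multimodal guarantee holds for no multimodal $C^2$ function.

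## 1 Introduction

This paper concerns the bilevel problem
$$
\min_{v,\theta} f(v,\theta)\quad \text{s.t.}\quad \theta\in\arg\min_{\theta'} g(v,\theta'), \tag{1}
$$
with outer variable $v\in\mathbb R^m$, inner variable $\theta\in\mathbb R^n$, and an inner objective $g$ that need not be convex in $\theta$.

Replacing the constraint by $\nabla_\theta g=0$ admits saddles and maxima of $g(v,\cdot)$. This is a main reason why Ye et al. [1] build their algorithm BOME on the constraint $g(v,\theta)\le\min g(v,\cdot)$ instead. They estimate the minimum by $T$ gradient steps from the current iterate. Gradient descent almost surely avoids strict saddles [2], so one expects BOME to avoid them too, especially for large $T$. An informal argument in this spirit is used in [1] to set aside the boundaries between attraction basins.

We ask: *does BOME avoid the saddles of the inner problem?* It does not, because $v$ keeps moving. When $\theta$ starts to slide off a saddle, the inner loop amplifies the slide, and the update of $v$ moves the saddle back underneath $\theta$. This is how one balances a pole on a cart.

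Our contributions are as follows. **1)** We show that the basin-wise Polyak–Łojasiewicz (PL) assumption of [1] implies the global PL inequality for $C^2$ functions, so the existing theory does not address the question. **2)** For general smooth problems, we give a stability criterion for inner critical points, prove a converse, and identify the flow that BOME follows along them. **3)** We give a global Lyapunov function under a feedback condition. It yields convergence to an inner maximum from every initialization, with bounds uniform in $T$ up to $T=\infty$. The results in 2) and 3) also cover the value-function penalty method of [3].

## 2 Background

**Stationary-Seeking Methods.** These methods solve the relaxation
$$
\min_{v,\theta} f(v,\theta)\quad\text{s.t.}\quad \nabla_\theta g(v,\theta)=0, \tag{2}
$$
for example by adding a multiple of $\|\nabla_\theta g\|^2$ to $f$ [4]. They do not distinguish inner minima from other critical points.

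**Value-Function Methods.** Problem (1) is equivalent to minimizing $f$ subject to $g(v,\theta)-\min g(v,\cdot)\le0$. BOME enforces this constraint with the dynamic barrier of Gong et al. [5]. The method V-PBGD [3] uses a constant multiplier.

**Attraction Points.** Let $\theta^\diamond(v,\theta)$ be the limit of gradient descent on $g(v,\cdot)$ started at $\theta$, and put $q^\diamond(v,\theta)=g(v,\theta)-g(v,\theta^\diamond(v,\theta))$. The multimodal guarantee [1, Theorem 2] assumes that $\theta^\diamond$ always exists and that, for some $\kappa>0$,
$$
\|\nabla_\theta g(v,\theta)\|^2\ge\kappa\, q^\diamond(v,\theta)\quad\text{for all }(v,\theta). \tag{3}
$$
It concludes that a KKT residual, which is at least $q^\diamond$, becomes small.

## 3 Method

Throughout, $\nabla_\theta g(v,\cdot)$ is $\ell$-Lipschitz and the inner step size satisfies $0<\alpha\le1/\ell$. Write $z=(v,\theta)$, and let
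$$
\theta^{(0)}=\theta,\qquad \theta^{(t+1)}=\theta^{(t)}-\alpha\nabla_\theta g(v,\theta^{(t)}).
$$
The estimated gap is $\hat q=g(v,\theta)-g(v,\theta^{(T)})$. Its gradient, taken with $\theta^{(T)}$ frozen, is $\nabla\hat q=(u,r)$, where
$$
u(z)=\nabla_1 g(v,\theta)-\nabla_1 g(v,\theta^{(T)}),\qquad r(z)=\nabla_\theta g(v,\theta).
$$
Here $\nabla_1$ is the gradient in the first argument. For $T=\infty$ we set $\theta^{(T)}=\theta^\diamond$.

> **Algorithm 1** (BOME [1] and its constant-multiplier variant [3])
>
> **Input:** $z_0$, inner parameters $T,\alpha$, coefficient $\eta>0$, and step sizes $\tau\xi$ for $v$ and $\xi$ for $\theta$. Put $\Lambda=\operatorname{diag}(\tau I_m,I_n)$.
>
> **For** $k=0,1,\dots$, evaluate all quantities at $z_k$ and set
> $$z_{k+1}=z_k-\xi\Lambda(\nabla f+\lambda\nabla\hat q),$$
> where $\lambda$ follows one of three rules.
>
> - **(G)** $\lambda=\big[\phi-\langle\nabla f,\nabla\hat q\rangle\big]_+/\|\nabla\hat q\|^2$ with $\phi=\eta\|\nabla\hat q\|^2$. This is the default of [1].
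> - **(V)** The same formula with $\phi=\eta\hat q$.
> - **(P)** $\lambda=\eta$.

If $r=0$, then $\nabla\hat q=0$ and $\lambda$ has no effect, so we set $\lambda=\eta$.

**The Outer Update as Feedback.** Let $B=\partial r/\partial v\in\mathbb R^{n\times m}$, $H=\nabla^2_{\theta\theta}g$ and $J=[B\ \ H]$. For finite $T$, define
$$
P=\alpha\sum_{t=0}^{T-1}(I-\alpha H)^t\succeq\alpha I,\qquad
N=\begin{bmatrix}\tau B^\top P\\ I\end{bmatrix},\qquad
S=\tau BB^\top+HP^{-1}. \tag{4}
$$
The matrix $S$ is symmetric, and $JN=SP$.

Near an inner critical point, $\Lambda\nabla\hat q\approx Nr$. The constraint part of a step therefore changes $r$ by about $-\xi\lambda(\tau BB^\top P+H)r$. Along a direction of curvature $-h<0$, the term $H$ pushes $r$ away from zero. The term $\tau BB^\top P$ pulls it back, with a strength that grows like $(1+\alpha h)^T$. The next section makes this picture rigorous.

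## 4 Analysis

Section 4.1 examines condition (3). Section 4.2 gives the stability criterion, and Section 4.3 gives the global results. All proofs are in the appendices.

### 4.1 The Basin-Wise PL Condition

**Proposition 1.** *Suppose that (3) holds, and fix $v$. Then the critical set of $g(v,\cdot)$ is connected. If $g(v,\cdot)$ is $C^2$, then every critical point is a global minimizer, and (3) is the global PL inequality.*

Thus (3) already excludes a function with two isolated local minima. Our results do not contradict the guarantees in [1, 3]. They describe problems that those guarantees do not cover.

### 4.2 Stability of Inner Critical Points

**Assumption 1 (Smoothness).** The functions $f$ and $g$ are $C^4$, and $T$ is finite.

Let $\mathcal M=\{z:r(z)=0\}$. A point of $\mathcal M$ is a *strict saddle* if $H$ has a negative eigenvalue there. This includes nondegenerate maxima. The set
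$$
\mathcal M_+=\{z\in\mathcal M: S(z)\succ0\}
$$
is open in $\mathcal M$. On it $JN$ is invertible, so $\mathcal M_+$ is a manifold with tangent spaces $\ker J$. It carries the tangent vector field
$$
F=\Pi\Lambda\nabla f,\qquad \Pi=I-N(JN)^{-1}J.
$$
We have $F=0$ exactly when $\Lambda\nabla f$ lies in the range of $N$, that is, when
$$
\nabla_v f=B^\top P\,\nabla_\theta f. \tag{5}
$$
Call a zero $z^*$ of $F$ a *sink* if all eigenvalues of $DF(z^*)$ on $\ker J(z^*)$ have positive real part.

**Theorem 1.** *Let Assumption 1 hold, fix $T,\alpha,\tau$, and use any of the three rules. In each case below there are $c,C>0$, independent of $\eta$ and $\xi$, such that the conclusion holds whenever $\eta\ge C$ and $\xi\eta\le c$.*

*(a) (Tracking.) Let $\bar z:[0,t_1]\to\mathcal M_+$ solve $\dot{\bar z}=-F(\bar z)$. If $\|z_0-\bar z(0)\|\le1/\eta$, then $\|z_k-\bar z(k\xi)\|\le C/\eta$ for all $k\le t_1/\xi$.*

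*(b) (Attraction.) Let $z^*\in\mathcal M_+$ be a sink. If $\|z_0-z^*\|\le c$, then for all $k$,*
$$
\|z_k-z^*\|\le C(1-c\xi)^k\|z_0-z^*\|+C\|\nabla f(z^*)\|/\eta .
$$

*(c) (Repulsion.) Let $z^*\in\mathcal M$, and suppose that $S(z^*)$ has a negative eigenvalue. There is a nonempty open cone $\mathcal C$ such that, if $z_0-z^*\in\mathcal C$ and $\|z_0-z^*\|>C\|\nabla f(z^*)\|/\eta$, then $\|z_k-z^*\|>c$ for some $k$.*

**Remark.** The parameters $(\epsilon f,\eta,\xi)$ and $(f,\eta/\epsilon,\epsilon\xi)$ produce the same iterates. Theorem 1 therefore also applies to any fixed $\eta$ when the outer objective is weak. This is the regime in which the inner constraint has the highest priority.

The constraint that the algorithm enforces is thus $z\in\mathcal M_+$. We now determine which points satisfy it.

Call $z\in\mathcal M$ *steerable* if $B^\top$ is injective on the span of the eigenvectors of $H$ with nonpositive eigenvalues. This holds for a generic $B$ once $m$ is at least the dimension of that span. With $H_+$ the positive part of $H$, steerability is equivalent to
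$$
\sigma^2:=\lambda_{\min}(\tau BB^\top+H_+^2)>0.
$$

**Proposition 2.** *Let $z\in\mathcal M$.*

*(a) If $z$ is not steerable, then $z\notin\mathcal M_+$ for every $T$. If $z$ is steerable, then $z\in\mathcal M_+$ for every $T\ge1+\sqrt2/(\alpha\sigma)$.*

*(b) If $H\succeq0$ and $J$ has rank $n$, then $z\in\mathcal M_+$ for all $T$ and $\tau$.*

*(c) If $z$ is a strict saddle, and $-h$ ranges over the negative eigenvalues of $H$, then*
$$
\lambda_{\min}(S)\ge\sigma^2-\max_h\frac{h^2}{(1+\alpha h)^T-1},
$$
*with equality when $n=1$.*

The threshold in (a) does not depend on how negative the curvature is. For $\tau\le1$, the quantity $\sigma^2$ is at least $\tau$ times its value at $\tau=1$. By (c), a steerable strict saddle can therefore lie outside $\mathcal M_+$ for large $T$ only if $\tau$ is exponentially small in $T$.

Call a point a *regular fold* if it satisfies the hypothesis of (b) and is a limit of strict saddles. The local model is $g=\theta^3/3-v\theta$ at the origin, where a minimum meets a maximum.

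**Corollary 1.** *Let Assumption 1 hold. Every steerable strict saddle lies in $\mathcal M_+$ for all large $T$. If $g$ has a regular fold, then $\mathcal M_+$ contains strict saddles for every $T$, $\alpha$ and $\tau$.*

*Moreover, let $z^*\in\mathcal M_+$ be a strict saddle. Then $z^*$ is a sink for*
$$
f(z)=\tfrac12(z-z^*)^\top\Lambda^{-1}(z-z^*).
$$
*In the regime of Theorem 1, the iterates converge to it linearly from a whole neighborhood. Every outer objective that is $C^2$-close to this $f$ near $z^*$ also has a strict saddle as a sink.*

### 4.3 Global Convergence to Inner Maxima

The constants in Theorem 1 depend on $T$, so one might hope that the trap disappears as $T\to\infty$. The following results rule this out. They hold for every $\eta>0$.

**Assumption 2 (Feedback gain).** The objective $f$ depends only on $\theta$, is bounded below, and has an $L$-Lipschitz gradient. The function $g$ is $C^2$ with $\|B\|\le b$. There are $a>0$ and $p,D\ge0$ such that, for all $z=(v,\theta)$ and all $v'$,
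$$
\tau\,\langle r(z),B(v',\theta)\,u(z)\rangle\ge a\|r(z)\|^2,\qquad \|u(z)\|\le p\|r(z)\|+D. \tag{6}
$$

For finite $T$, the second inequality always holds with $D=0$ and $p=b((1+\alpha\ell)^T-1)/\ell$. If $T=1$ and $B$ is constant with full row rank, the first holds with $a=\tau\alpha\lambda_{\min}(BB^\top)$. No convexity or PL condition is imposed.

**Theorem 2.** *Let Assumption 2 hold, with $T\le\infty$ and rule (G) or (P). Define*
$$
V=f+\frac{\eta}{a}\|\nabla_\theta g\|^2,\qquad
\Gamma=\ell+\tau bp+\frac{\sqrt2\,\tau^2b^2}{a},\qquad
\omega=\frac34-\frac{2\ell}{a}-\xi\Big(\frac L2+\frac{\eta\Gamma^2}{a}\Big).
$$
*If $\omega>0$, then from every initialization,*
$$
V(z_{k+1})\le V(z_k)-c\,\omega\xi\big(\|\nabla f(\theta_k)\|^2+\|r(z_k)\|^2\big)+C\xi^2D^2/\omega, \tag{7}
$$
*where $c,C>0$ depend only on $a,b,\tau,\eta$. In particular, if $D=0$, a constant step size gives*
$$
\min_{k<K}\big(\|\nabla f(\theta_k)\|^2+\|\nabla_\theta g(z_k)\|^2\big)=O(1/K).
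$$

The function $V$ is the gradient-norm penalty for problem (2). In this regime, BOME is a stationary-seeking method.

We apply Theorem 2 to a product of double wells. Take $m=n$, $\ell=1/50$, and
$$
f=\tfrac12\|\theta\|^2,\qquad g=\sum_{i=1}^n\big(W(\theta_i)-v_i\theta_i\big),\qquad W(x)=\ell\big(\tfrac12x^2-2\log\cosh x\big). \tag{8}
$$
Here $W''=\ell(1-2\operatorname{sech}^2x)\in[-\ell,\ell]$. The point $\theta=0$ is a strict local maximum of $g(0,\cdot)$. For every $v$, every local minimizer of $g(v,\cdot)$ has $|\theta_i|>0.88$ for all $i$.

**Theorem 3.** *Run Algorithm 1 on (8) with rule (G) or (P), any $\eta>0$, and $\alpha\le1$.*

*(a) Let $\tau=1$. There are $c,C>0$, depending only on $\eta$ and $n$, such that for every $z_0$, every $T\in[1/(2\alpha),\infty]$ and every $\xi\le c$,*
$$
\|z_k\|^2\le C(1-c\xi)^k\|z_0\|^2+C\xi\quad\text{for all }k. \tag{9}
$$

*(b) Let $\tau=1$ and $1/(2\alpha)\le T<\infty$. For all sufficiently small $\xi$, we have $z_k\to0$ linearly from every $z_0$. This conclusion holds for $\alpha=\xi=0.05$, $T=10$, $\eta=0.5$, the setting of the coreset and minimax experiments in [1].*

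*(c) Let $\tau>0$ be arbitrary. There are $c,C>0$, depending only on $\eta,n,\tau$, such that (9) holds for all $\|z_0\|\le c$, all $T\in[1/(\alpha\tau),\infty]$ and all $\xi\le c$.*

**Remark.** Parts (a) and (b) include runs started at an exact inner global minimizer. For $n=1$, the origin lies on the boundary between two attraction basins. At nearby points off this boundary, $q^\diamond$ is close to the full barrier height $W(0)-\min W$.

Part (c) does not rely on folds. Replace $v_i\theta_i$ by $\chi(v_i)\theta_i$, where $\chi$ is smooth, equals the identity near $0$, and satisfies $|\chi|\le\ell/2$. Since $|W'|>\ell/2$ wherever $W''=0$, every inner critical point is then nondegenerate. The runs in (c) are unchanged once $c$ is small enough.

## 5 Related Works

Guarantees for first-order value-function and penalty methods typically assume strong convexity or a PL inequality [1, 3, 6, 7], which excludes inner saddles. Cao et al. [8] analyze the dynamic barrier for general non-convex $g$. Their problem has no outer variable and their guarantee is first-order, so the feedback studied here does not arise.

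The closest work on inner saddles is by Zhang et al. [9]. They illustrate that methods based on inner first-order stationarity can be trapped at saddles, and propose a method with a second-order guarantee. We prove that trapping also occurs for methods whose formulation excludes saddles, even with a fully converged inner loop, and we characterize when it occurs.

Bolte et al. [10] analyze, under a parametric Morse condition, a scheme that adopts the output of the inner loop as its next iterate. They also show that optimizing the inner initialization through an unrolled loop erases the inner constraint at the level of stationary points. Algorithm 1 neither adopts that output nor differentiates through it.

In zero-sum games, gradient descent-ascent can have spurious stable points [11, 12]. Time-scale separation removes the nondegenerate ones [12, 13]. For Algorithm 1, running the inner solver longer has the opposite effect, and the step-size separation needed to compensate is exponential in $T$.

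Several of our tools are known. The fast–slow coordinates behind Theorem 1 come from the theory of high-gain feedback [14], and part (c) uses a Chetaev function. The manifold argument in Proposition 1 adapts an idea of Rebjock and Boumal [15]. Equation (5) says that the truncated Neumann hypergradient [16, 17] vanishes. Bias from short inner loops is also known for unrolled differentiation [18].

## 6 Examples

### 6.1 Problems and Results

In each example, $\eta$ is large and $\xi\eta$ is small, as in Theorem 1.

**Arbitrary Tilted Landscapes.** Let $g=W(\theta)-\langle v,\theta\rangle$, where $W:\mathbb R^n\to\mathbb R$ is any $C^4$ function with Lipschitz gradient. Up to a function of $v$, this includes the proximal inner losses $W_0(\theta)+\frac12\|\theta-v\|^2$ of meta-learning. Let $f(\theta)$ be $C^4$ and strongly convex, with minimizer $\theta_f$.

Here $B=-I$, so $\mathcal M_+=\mathcal M$ once $T\ge1+\sqrt{2/\tau}/\alpha$. The flow is $\dot\theta=-\tau S^{-1}\nabla f(\theta)$. It decreases $f$ and converges to $\theta_f$. This limit is a sink, because $S^{-1}\nabla^2f$ is a product of positive definite matrices.

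Fix any start on $\mathcal M$. By Theorem 1(a) and (b), the iterates converge linearly to $(\nabla W(\theta_f),\theta_f)$, whatever the signature of $\nabla^2W(\theta_f)$.

**Bilinear Games.** Let $f=-g=v^\top A\theta$ with $A$ square and invertible. Then $\mathcal M=\{v=0\}$ and $S=\tau A^\top A$, and the flow is $\dot\theta=-\theta/(\alpha T)$. Theorem 1(b) gives linear convergence to the equilibrium. The update is positively homogeneous, so the convergence is global. The scalar case was observed experimentally in [1] and lies outside the theory there.

**Truncation Bias.** Let $g=\frac12(\theta-v)^2$ and $f=\frac12v^2-\theta$, with $\alpha<1$. The solution is $v=1$. The flow is $\dot v=-\tau(v-P)/(1+\tau P)$, where $P=1-(1-\alpha)^T$. Runs started on $\mathcal M$ therefore settle within $O(1/\eta)$ of $v=1-(1-\alpha)^T$.

### 6.2 Observations

**The success on games and the failure on saddles have one cause.** In a bilinear game $H=0$, and all stability of $\mathcal M$ comes from the term $\tau BB^\top$. The same term overrides negative curvature.

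**Short inner loops can be unbiased.** By (5), a point with $\nabla f=0$ is a zero of $F$ for every $T$. This covers stationary points of zero-sum games and the setting of Theorem 2. It gives a partial answer to the question in [1] of why small $T$ works.

**The restart matters.** Suppose that each inner loop continues from its own previous output, as in [6], instead of restarting at $\theta_k$. Use rule (P) at a strict saddle with $\nabla f=0$. At $\xi=0$, the Jacobian of the enlarged iteration is block triangular with diagonal blocks $I$ and $(I-\alpha H)^T$. It has an eigenvalue above $1$, so the saddle is linearly unstable for all small $\xi$.

## 7 Conclusion and Future Work

With a restarted inner loop and a stopped gradient, a value-function method enforces $\nabla_\theta g=0$ and $\tau BB^\top+HP^{-1}\succ0$. These conditions are much weaker than inner minimality. Two questions remain open. Theorem 1(c) gives escape from an open cone, and we do not know whether the barrier rules escape from almost every initialization. We also do not know which saddles of a general non-separable $g$ keep a trapping region of fixed size as $T\to\infty$.

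## A Proof of the Result in Section 4.1

Write $G=g(v,\cdot)$, and let $Z$ be its critical set. We may decrease $\kappa$ so that $\alpha\kappa\le1$.

Fix $\theta$ and put $\Delta_t=G(\theta^{(t)})-G(\theta^\diamond)\ge0$. All the points $\theta^{(t)}$ have the same attraction point. The descent lemma and (3) therefore give
$$
\Delta_{t+1}\le\Delta_t-\tfrac\alpha2\|\nabla G(\theta^{(t)})\|^2\le(1-\alpha\kappa/2)\Delta_t .
$$
The first inequality also gives $\|\theta^{(t+1)}-\theta^{(t)}\|^2\le2\alpha\Delta_t$. Summing the step lengths and using $\Delta_0\le\|\nabla G(\theta)\|^2/\kappa$, we obtain
$$
\|\theta^{(t)}-\theta^\diamond\|\le C(1-\alpha\kappa/2)^{t/2}\|\nabla G(\theta)\|, \tag{10}
$$
where $C$ depends only on $\alpha$ and $\kappa$. So $\theta\mapsto\theta^\diamond$ is a locally uniform limit of continuous maps, and is continuous. Its image is $Z$, which is therefore connected.

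Now let $G$ be $C^2$, and fix $\bar\theta\in Z$. Let $\pi$ be the orthogonal projection onto $\ker\nabla^2G(\bar\theta)$. By the implicit function theorem,
$$
\mathcal N=\{\theta:(I-\pi)\nabla G(\theta)=0\}
$$
is a $C^1$ manifold near $\bar\theta$. It contains $Z$.

As $\theta\to\bar\theta$ within $\mathcal N$, we have $\theta^\diamond\to\bar\theta$. Since $\pi\nabla^2G(\bar\theta)=0$, inequality (10) with $t=0$ gives
$$
\|\nabla G(\theta)\|=\|\pi(\nabla G(\theta)-\nabla G(\theta^\diamond))\|\le o(1)\|\theta-\theta^\diamond\|\le o(1)\|\nabla G(\theta)\| .
$$
Hence $\nabla G=0$ on $\mathcal N$ near $\bar\theta$, and $G$ is constant on $\mathcal N$ near $\bar\theta$.

It follows that $G$ is locally constant on the connected set $Z$, so it takes a single value $G^*$ there. Finally, $G(\theta)\ge G(\theta^\diamond)=G^*$ for every $\theta$. ∎

## B Proof of the Results in Section 4.2

Constants, including those in $O(\cdot)$, may depend on $f,g,T,\alpha,\tau$ and the compact set under consideration. They never depend on $\eta$ or $\xi$. We take $\eta\ge1$ and $\xi\eta\le1$. A superscript $+$ denotes the value after one step $z^+=z-\xi\delta$, where $\delta=\Lambda(\nabla f+\lambda\nabla\hat q)$.

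### B.1 Technical Lemmas

**Lemma 1.** *There is a $C^2$ matrix function $\tilde N$, equal to $N$ on $\mathcal M$, with $\Lambda\nabla\hat q=\tilde Nr$. On any compact set, each of the three rules satisfies*
$$
\delta=\Lambda\nabla f+\lambda\tilde Nr=\eta'\tilde Nr+O(\|\nabla f\|)
$$
*for some $\eta'=\eta'(z)\in[c\eta,C\eta]$.*

*Proof.* Let $\bar H_t$ be the average of $H(v,\cdot)$ on the segment from $\theta^{(t)}$ to $\theta^{(t+1)}$. Then
$$
r(v,\theta^{(t+1)})=(I-\alpha\bar H_t)\,r(v,\theta^{(t)}).
$$
Hence $\theta-\theta^{(T)}=\tilde Pr$, where
$$
\tilde P=\alpha\sum_{t<T}(I-\alpha\bar H_{t-1})\cdots(I-\alpha\bar H_0).
$$
Also $u=\tilde B^\top\tilde Pr$, where $\tilde B$ is the average of $B(v,\cdot)$ between $\theta^{(T)}$ and $\theta$. Define $\tilde N$ by using $\tilde B$ and $\tilde P$ in (4). It is $C^2$ because $g$ is $C^4$. On $\mathcal M$ the inner iterates do not move, so $\tilde N=N$ there.

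For rule (P), or when $r=0$, take $\eta'=\eta$. Otherwise take $\eta'=\phi/\|\nabla\hat q\|^2$. Then
$$
|\lambda-\eta'|\,\|r\|\le|\lambda-\eta'|\,\|\nabla\hat q\|\le\|\nabla f\|.
$$
For rule (G), $\eta'=\eta$. For rule (V), the bounds on $\eta'$ follow from $\frac\alpha2\|r\|^2\le\hat q\le C\|r\|^2$ and $\|r\|\le\|\nabla\hat q\|\le C\|r\|$. ∎

Near $\mathcal M_+$, extend $\Pi$ and $F$ by replacing $N$ with $\tilde N$. Define a fast and a slow variable by
$$
\rho=\|P^{1/2}r\|,\qquad Y=z-\tilde N(J\tilde N)^{-1}r .
$$

**Lemma 2.** *Every compact subset of $\mathcal M_+$ has a neighborhood $U$ on which, for $\xi\eta$ small,*
$$
\rho^+\le(1-c\xi\eta)\rho+C\xi\|\nabla f\|, \tag{11}
$$
$$
\|Y^+-Y+\xi F(z)\|\le C\xi\big(\rho+\eta\rho^2+\|\nabla f\|/\eta\big). \tag{12}
$$

*Proof.* By Lemma 1, $\|\delta\|\le C(\|\nabla f\|+\eta\rho)$. The step is therefore short, and stays in a slightly larger neighborhood on which all our maps have bounded second derivatives. Since $\nabla f$ is bounded and $\xi\le1/\eta$,
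$$
R:=\xi\rho\|\delta\|+\xi^2\|\delta\|^2\le C\xi\big(\rho\|\nabla f\|+\eta\rho^2+\|\nabla f\|/\eta\big).
$$

We have $DY=\Pi+O(\rho)$ and $\Pi\tilde N=0$. Taylor's formula gives $Y^+=Y-\xi F(z)+O(R)$, which proves (12).

For $x=P^{1/2}r$ we have $Dx=P^{1/2}J+O(\rho)$. By Lemma 1 and the bound on $R$,
$$
x^+=(I-\xi\eta'\Sigma)x+O(\xi\|\nabla f\|+\xi\eta\rho^2),\qquad \Sigma=P^{1/2}J\tilde NP^{-1/2}.
$$
On $\mathcal M_+$ we have $\Sigma=P^{1/2}SP^{1/2}\succ0$. So the symmetric part of $\Sigma$ is uniformly positive definite on a small $U$, and $\|I-\xi\eta'\Sigma\|\le1-2c\xi\eta$ for $\xi\eta$ small. Shrinking $U$ makes $\rho$ small enough to absorb the term $\xi\eta\rho^2$. This proves (11). ∎

### B.2 Proof of Theorem 1

**Part (a).** Apply Lemma 2 to the image of $\bar z$. Initially $\rho_0=O(1/\eta)$. As long as the preceding iterates lie in $U$, inequality (11) gives $\rho_k=O(1/\eta)$, and hence $\|Y_k-z_k\|=O(1/\eta)$.

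Put $e_k=\|Y_k-\bar z(k\xi)\|$. We have $\bar z(t+\xi)=\bar z(t)-\xi F(\bar z(t))+O(\xi^2)$. By (12) and the Lipschitz continuity of $F$,
$$
e_{k+1}\le(1+C\xi)e_k+C\xi/\eta .
$$
Since $e_0=O(1/\eta)$, we get $e_k=O(1/\eta)$ for $k\xi\le t_1$. For large $\eta$ this keeps $z_k$ in $U$, which closes the induction.

**Part (b).** Take $z^*=0$, and put $\beta=\|\nabla f(0)\|$ and $y=\Pi(0)Y\in\ker J(0)$. The derivative of $z\mapsto(y,r)$ at $0$ is $(\Pi(0),J(0))$. It is invertible, because $\Pi(0)$ is the identity on $\ker J(0)$. So near $0$, the norm $\|z\|$ is comparable to $\|y\|+\rho$, and $z=y+O(\rho+\|y\|^2)$.

Since $JF\equiv0$ and $F(0)=0$, the map $DF(0)$ takes values in $\ker J(0)$. Let $A$ be its restriction to that space. Then
$$
\Pi(0)F(z)=Ay+O(\rho+\|y\|^2).
$$
Because $0$ is a sink, there is a Euclidean norm $|\cdot|$ with $|(I-\xi A)y|\le(1-c\xi)|y|$ for small $\xi$.

We also have $\|\nabla f\|\le\beta+C(|y|+\rho)$. On a small ball and for large $\eta$, Lemma 2 therefore gives constants $c_1,C_1>0$ with
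$$
\rho^+\le(1-c_1\xi\eta)\rho+C_1\xi(\beta+|y|), \tag{13}
$$
$$
|y^+|\le(1-c_1\xi)|y|+C_1\xi\big(\eta\,\psi(\rho)+\beta/\eta\big),\qquad \psi(\rho):=\rho/\eta+\rho^2. \tag{14}
$$
The right side of (13) is a convex combination of $\rho$ and $C_1(\beta+|y|)/(c_1\eta)$. The function $\psi$ is convex and increasing, and $\beta+|y|$ is bounded. Hence
$$
\psi(\rho^+)\le(1-c_1\xi\eta)\psi(\rho)+C\xi(\beta+|y|)/\eta .
$$
Combine this with (14). For large $\eta$, the function $\Psi=|y|+(2C_1/c_1)\psi(\rho)$ satisfies
$$
\Psi^+\le(1-c_1\xi/2)\Psi+C\xi\beta/\eta .
$$
Thus $|y_k|\le C(1-c_1\xi/2)^k\|z_0\|+C\beta/\eta$.

Substituting this bound into (13) and summing the geometric series gives a bound of the same form for $\rho_k$, and hence for $\|z_k\|$. For small $\|z_0\|$ and large $\eta$, it keeps the iterates in the ball. This closes the induction.

**Part (c).** Again take $z^*=0$ and $\beta=\|\nabla f(0)\|$. At $0$, the matrix $JN=SP$ is similar to $P^{1/2}SP^{1/2}$, so it has an eigenvalue $-\nu<0$. The same is true of $M=N(0)J(0)$. With $\epsilon=\xi\eta'$, Lemma 1 gives
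$$
z^+=z-\epsilon(Mz+e),\qquad \|e\|\le C\big(\|z\|^2+(\beta+\|z\|)/\eta\big).
$$

Choose $s\in(0,\nu)$ so that no two eigenvalues of $X=-M-sI$, equal or distinct, sum to zero. This excludes only finitely many $s$. Then $X^\top Q+QX=I$ has a symmetric solution $Q$. Write $\mathcal Q(z)=z^\top Qz$.

An eigenvector $x$ of $X$ with eigenvalue $\nu-s$ satisfies $2(\nu-s)\mathcal Q(x)=\|x\|^2$. So the open cone $\mathcal C=\{z:\mathcal Q(z)>c_2\|z\|^2\}$ is nonempty for small $c_2>0$.

On a small ball, for small $\xi\eta$ and large $\eta$, expanding $\mathcal Q(z^+)$ gives
$$
\mathcal Q(z^+)\ge(1+2s\epsilon)\mathcal Q(z)+\tfrac\epsilon2\|z\|^2-C\epsilon\|e\|^2\ge(1+2s\epsilon)\mathcal Q(z)-C_2\epsilon\beta^2/\eta^2 .
$$
The hypotheses on $z_0$ ensure $\mathcal Q(z_0)>C_2\beta^2/(s\eta^2)$. Each step taken inside the ball then multiplies $\mathcal Q$ by at least $1+s\epsilon\ge1+c\xi\eta$. Since $\mathcal Q$ is bounded on the ball, the iterates leave it. ∎

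### B.3 Proof of Proposition 2 and Corollary 1

An eigenvalue $\mu\ne0$ of $H$ corresponds to the eigenvalue $\mu^2/(1-(1-\alpha\mu)^T)$ of $HP^{-1}$, and $\mu=0$ corresponds to $0$. For $\mu>0$ this value is at least $\mu^2$. For $\mu=-h<0$ it equals $-h^2/((1+\alpha h)^T-1)$. This proves (c).

If $H\succeq0$, the same computation gives $S\succeq\tau BB^\top+H^2=J\Lambda J^\top$. This proves (b).

If $z$ is not steerable, some nonzero $x$ in the nonpositive eigenspace of $H$ has $B^\top x=0$. Then $x^\top Sx\le0$.

If $z$ is steerable and $T\ge1+\sqrt2/(\alpha\sigma)$, then $T\ge2$, and the binomial theorem gives, for every $h>0$,
$$
\frac{h^2}{(1+\alpha h)^T-1}\le\frac{2}{\alpha^2T(T-1)}<\sigma^2 .
$$
Hence $S\succ0$, which proves (a).

The first two claims of Corollary 1 follow from (a), (b) and the openness of $\mathcal M_+$ in $\mathcal M$. For the stated $f$ we have $F(z)=\Pi(z)(z-z^*)$. So $DF(z^*)$ is the identity on $\ker J(z^*)$, and Theorem 1(b) applies with $\nabla f(z^*)=0$.

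A $C^2$-small change of $f$ is a $C^1$-small change of $F$. By the implicit function theorem, the sink persists at a nearby point of $\mathcal M_+$. The matrix $H$ still has a negative eigenvalue there. ∎

## C Proof of the Results in Section 4.3

### C.1 Technical Lemma

Put
$$
w=\nabla f(\theta)+\lambda r,\qquad E=\|w\|^2+\lambda\eta\|r\|^2,\qquad \gamma=\frac{a}{\tau b}.
$$
The update is $v^+=v-\tau\xi\lambda u$ and $\theta^+=\theta-\xi w$. By (6), $\|u\|\ge\gamma\|r\|$.

**Lemma 3.** *Under rule (G) or (P),*
$$
\eta\|r\|\le\sqrt E,\qquad
\lambda\langle r,w\rangle\le\lambda\eta\|r\|^2+\tfrac14\|w\|^2,\qquad
[\lambda-\eta]_+\|u\|\le\sqrt{2E}/\gamma .
$$

*Proof.* We may assume $r\ne0$. Under rule (G), the definition of $\lambda$ gives
$$
\langle r,w\rangle\ge\eta\|r\|^2+(\eta-\lambda)\|u\|^2,\quad\text{with equality if }\lambda>0. \tag{15}
$$

If $\lambda\ge\eta$, the first claim is immediate. If $\lambda<\eta$, the rule is (G), and (15) gives $\|w\|\ge\eta\|r\|$. This proves the first claim.

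If $\lambda\le\eta$, the second claim follows from $\lambda\langle r,w\rangle\le\lambda^2\|r\|^2+\frac14\|w\|^2$, and the third is trivial.

If $\lambda>\eta$, then (15) is an equality. It gives $\langle r,w\rangle\le\eta\|r\|^2$, which proves the second claim. It also gives
$$
(\lambda-\eta)\|u\|^2\le\|r\|\,(\eta\|r\|+\|w\|)\le\frac{\|u\|}{\gamma}\sqrt{2E},
$$
which proves the third. ∎

### C.2 Proof of Theorem 2

Since $\nabla f=w-\lambda r$, the descent lemma and Lemma 3 give
$$
f^+-f\le-\tfrac34\xi\|w\|^2+\xi\lambda\eta\|r\|^2+\tfrac L2\xi^2E. \tag{16}
$$

Let $\bar B$ be the average of $B(\cdot,\theta)$ between $v$ and $v^+$. Let $\bar H$ be the average of $H(v^+,\cdot)$ between $\theta$ and $\theta^+$. Then
$$
r^+-r=-\xi(\tau\lambda\bar Bu+\bar Hw).
$$
By (6) and Lemma 3, $\lambda\|u\|\le(p+\sqrt2/\gamma)\sqrt E+\eta D$. Hence $\|r^+-r\|\le\xi(\Gamma\sqrt E+D')$, where $D'=\tau b\eta D$.

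Now use $\tau\langle r,\bar Bu\rangle\ge a\|r\|^2$ and $\eta\|r\|\|w\|\le E$. We obtain
$$
\frac\eta a\big(\|r^+\|^2-\|r\|^2\big)\le-2\xi\lambda\eta\|r\|^2+\frac{2\ell}a\xi E+\frac{\eta\xi^2}a\big(\Gamma\sqrt E+D'\big)^2. \tag{17}
$$
Adding (16) and (17) gives
$$
V^+-V\le-\omega\xi E+\frac{\eta\xi^2}{a}\big(2\Gamma D'\sqrt E+D'^2\big)\le-\frac{\omega\xi}2E+\frac{3\eta}{a\omega}\xi^2D'^2 .
$$
The last step uses Young's inequality, together with $\xi\eta\Gamma^2/a\le1$ and $\omega\le1$.

Finally, Lemma 3 and $\|r\|\le\|u\|/\gamma$ give
$$
\|r\|\le\sqrt E/\eta,\qquad \|\nabla f\|\le\|w\|+\lambda\|r\|\le(2+\sqrt2/\gamma^2)\sqrt E .
$$
This proves (7). The rate follows by summing (7), since $V$ is bounded below. Note that each step used (6) only at the current iterate. ∎

### C.3 Proof of Theorem 3

Here $B=-I$ and $b=L=1$. Also $u=-d$, where $d=\theta-\theta^{(T)}$, so the first condition in (6) reads $\tau\langle r,d\rangle\ge a\|r\|^2$.

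The inner loop acts on each coordinate separately. Each inner step multiplies the $i$-th partial derivative by a factor in $[1-\alpha\ell,1+\alpha\ell]$. So that derivative keeps its sign, and the coordinate moves monotonically. For finite $T$,
$$
d_i=p_ir_i,\qquad \frac{1-(1-\alpha\ell)^T}{\ell}\le p_i\le\frac{(1+\alpha\ell)^T-1}{\ell}. \tag{18}
$$

Since $W'(x)=\ell(x-2\tanh x)$, we also have
$$
\ell d_i=r_i-r_i(v,\theta^{(T)})+2\ell\big(\tanh\theta_i-\tanh\theta_i^{(T)}\big).
$$
The numbers $d_i$, $r_i$ and $r_i(v,\theta^{(T)})$ have the same sign, so $|d_i|\le|r_i|/\ell+4$. In particular, the inner iterates are bounded and converge. This bound and the lower bound in (18) pass to $T=\infty$. The second condition in (6) therefore holds for all $T\le\infty$ with $p=50$ and $D=4\sqrt n$.

Because $|W'(x)|\le\ell|x|$, the three quantities $V(z)$, $\|\nabla f\|^2+\|r\|^2$ and $\|z\|^2$ are comparable. The constants depend only on $\eta/a$.

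**Part (a).** If $\alpha T\ge1/2$, then $p_i\ge50(1-e^{-1/100})>0.49$. So (6) holds with $a=0.49$. For $\xi$ below a constant depending only on $\eta$, we have $\omega\ge1/2$. Inequality (7) becomes
$$
V^+\le(1-c\xi)V+C\xi^2, \tag{19}
$$
and iterating it gives (9).

**Part (b).** Use $D=0$, with $p$ equal to the upper bound in (18). Whenever $\omega>0$, inequality (7) gives $V^+\le(1-c\omega\xi)V$.

For the stated hyperparameters we may take $a=0.49$ and $p=0.51$. Then $\Gamma<3.42$, and
$$
\omega>0.75-0.082-0.05\,(0.5+11.94)>0.04 .
$$

**Part (c).** Consider the region
$$
\mathcal R=\{z:\ |\theta_i|\le1/4,\ |r_i|\le\tau/4\ \text{ for all } i\}.
$$
On $[-1/2,1/2]$ we have $W''\le0$. If the $i$-th inner path stays in this interval, all its factors are at least $1$, so $|d_i|\ge\alpha T|r_i|\ge|r_i|/\tau$. For $T=\infty$, this case occurs only when $r_i=0$. If the path leaves the interval, monotonicity gives $|d_i|\ge1/4\ge|r_i|/\tau$.

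Thus (6) holds on $\mathcal R$ with $a=1$. For small $\xi$, inequality (19) holds on $\mathcal R$, with constants independent of $T$ and $\alpha$.

Choose $\epsilon>0$ with $\{V\le\epsilon\}\subset\mathcal R$. By (19), this sublevel set is invariant once $C\xi\le c\epsilon$. It contains a ball around the origin, and iterating (19) from that ball gives (9). ∎
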